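# Optimal Rates for Stochastic Majorization-Minimization and Difference-of-Convex Learning via Nested Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many training losses are a smooth function minus a convex one, so they have quadratic upper bounds without being smooth. We determine how many loss and gradient evaluations are needed to find an $\epsilon$-stationary point of an average of such losses. If the subtracted part has a locally $\nu$-Hölder gradient, the answer is $\Theta(\epsilon^{-4/(1+\nu)})$ for $\nu<1/3$ and $\Theta(\epsilon^{-3})$ for $\nu>1/3$. For a sum of $n$ nonsmooth losses it is $\Theta(n\epsilon^{-2})$, so variance reduction cannot help. Our bounds cover all randomized algorithms. For each $\nu$ they match in all other parameters, except for a squared logarithm at $\nu=1/3$.

## 1 Introduction

Clustering, dictionary learning and latent-variable estimation are usually solved by *majorization-minimization* (MM). One fixes the latent variables at their current values, obtains a simple upper bound on each loss, and minimizes the average of these bounds. The EM algorithm and the difference-of-convex (DC) algorithm both have this form. A full step visits all $n$ samples, which has motivated many incremental and stochastic versions [1–4].

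MM needs control of the curvature from above only. Under that condition, full steps reach gradient norm $\epsilon$ with $O(n\epsilon^{-2})$ evaluations, and mini-batch steps with $O(\epsilon^{-4})$. Variance reduction lowers these costs to $O(n+\sqrt n\,\epsilon^{-2})$ and $O(\epsilon^{-3})$ [5–7], but its analysis requires Lipschitz sample gradients. That requirement fails when a cluster assignment or a sparse code can jump. To our knowledge, it has been open whether the requirement can be dropped, and how much regularity is needed if it cannot.

**Main Contributions.** We answer both questions. Let $L$ be the curvature of the upper bounds and $\Delta$ the initial suboptimality. Let $(H,\nu)$ describe the Hölder regularity from below, as defined in Section 2.

| Setting | Best previous bound known to us | This work |
|---|---|---|
| Expectation, $0\le\nu<1/3$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-4/(1+\nu)})$ |
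| Expectation, $1/3<\nu<1$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| Finite sum, $\nu=1$, $L\le H\le nL$ | $O(n+\min\{nL,\sqrt nH\}\Delta\epsilon^{-2})$ | $\Theta(n+\sqrt{nLH}\,\Delta\epsilon^{-2})$ |
| Finite sum, nonsmooth | $O(nL\Delta\epsilon^{-2})$ | $\Theta(nL\Delta\epsilon^{-2})$ |

All four rows follow from one algorithm and one family of hard instances. The upper bound rests on the fact that sample gradients can change abruptly only where the quadratic bound is loose. Along an MM trajectory, this looseness is controlled by the decrease of the objective.

**Related works.** Variance reduction has been developed for EM [8, 9] and for DC algorithms [10, 11]. The improved rates there assume that the sample gradients or statistics are Lipschitz, at least in mean square. Xu et al. [4] treat Hölder DC problems, also allowing a nonsmooth convex part, with complexity $O(\epsilon^{-4/\nu})$. Allen-Zhu [12] distinguishes upper from lower curvature and obtains bounds that scale as $n^{2/3}$ or $n^{3/4}$.

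The lower bounds $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ of Arjevani et al. [13] do not give each sample loss an upper curvature bound $L$, so they do not apply here. For individually smooth finite sums, Peng, Tang and Jia [15] proved the bound $\Omega(n+\sqrt nL\Delta\epsilon^{-2})$, closing a gap left in [14]. This is the case $H=0$, $\sigma=\infty$ of our Theorem 2.

We use several known techniques. The estimator is a nested one [6], arranged on a binary tree as in [16], with multilevel Monte Carlo batch sizes [17]. Bounding gradient differences by a Bregman divergence is standard in convex variance reduction [18], and we handle the Hölder term as in [19]. The hard instance is a randomly rotated chain [20]. Its noise is confined to the current link [13], and each link is spread over all the components, as in the dense hiding of [15].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $[n]\triangleq\{1,\dots,n\}$ and $a_+\triangleq\max\{a,0\}$. The first-order remainder of $F$ is
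$$\mathcal RF(\mathbf y,\mathbf x)\triangleq F(\mathbf y)-F(\mathbf x)-\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle .$$
The letter $C$ denotes an absolute constant that may change between occurrences. Labels with the prefix "S" refer to the supplemental material.

## 2 Problem Formulation

We consider
$$\min_{\mathbf x\in\mathbb R^d}\ \big[f(\mathbf x)\triangleq\mathbb E_i f_i(\mathbf x)\big].\tag{1}$$
The index $i$ is either uniform on $[n]$ or drawn from an unknown distribution, in which case we set $n=\infty$. If $f_i$ is nonsmooth, $\nabla f_i$ denotes a fixed selection of generalized gradients. We assume that $\nabla f\triangleq\mathbb E_i\nabla f_i$ exists.

Define the *majorization gap*
$$D_i(\mathbf y,\mathbf x)\triangleq f_i(\mathbf x)+\langle\nabla f_i(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2-f_i(\mathbf y),\qquad D\triangleq\mathbb E_iD_i .$$
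For $L>0$, $H\in[0,\infty]$ and $\nu\in[0,1]$, we call $f_i$ *$(L,H,\nu)$-majorized* if
$$0\le D_i(\mathbf y,\mathbf x)\le L\|\mathbf y-\mathbf x\|^2+H\|\mathbf y-\mathbf x\|^{1+\nu}\quad\text{for all }\mathbf x,\mathbf y.\tag{2}$$
The case $H=0$ is ordinary $L$-smoothness. The case $H=\infty$ imposes only the left inequality. Examples include the following.

**(P1)** *DC learning.* Here $f_i=g_i-h_i$, where $g_i$ is $L$-smooth and $h_i$ is convex with $\|\nabla h_i(\mathbf y)-\nabla h_i(\mathbf x)\|\le H\|\mathbf y-\mathbf x\|^\nu$.

**(P2)** *$k$-means.* The loss $\frac12\min_l\|\mathbf a_i-\mathbf x_l\|^2$ has $L=1$ and $H=\infty$.

**(P3)** *Dictionary learning.* For $\|\mathbf a_i\|\le1$, the loss $\min_{\mathbf h}\{\frac12\|\mathbf a_i-\mathbf W\mathbf h\|^2+\lambda_1\|\mathbf h\|_1\}+\frac{\lambda_2}2\|\mathbf W\|_F^2$ has $L=\lambda_2+1/(4\lambda_1^2)$ and $H=\infty$.

**(P4)** *EM for orbit recovery.* Let $\mathbf G$ be uniform on a finite group of orthogonal matrices. The loss $\frac12\|\mathbf x\|^2-\log\mathbb E_{\mathbf G}e^{\langle\mathbf a_i,\mathbf G\mathbf x\rangle}$ has $L=1$, $\nu=1$ and $H=\max_i\|\mathbf a_i\|^2$.

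**(P5)** *$\ell_p$-PCA.* For $1\le p<2$ and $\|\mathbf a_i\|\le1$, the loss $\frac12\|\mathbf x\|^2-\frac1p|\langle\mathbf a_i,\mathbf x\rangle|^p$ has $L=1$, $H=2$ and $\nu=p-1$.

An *oracle call* at $(i,\mathbf x)$ returns $f_i(\mathbf x)$ and $\nabla f_i(\mathbf x)$, which amounts to returning the quadratic upper bound. For finite $n$, the algorithm chooses $i$ freely. For $n=\infty$, it may draw fresh indices and reuse earlier ones.

*Remark 1.* Every loss satisfying (2) equals $\frac L2\|\mathbf x\|^2$ minus a convex function. By (S-3), the gradient of that function changes by at most $2Lr+2Hr^\nu$ over distance $r$. Thus (2) describes DC losses whose subtracted part has a Hölder gradient at bounded distances.

## 3 Algorithm

**Assumptions.**

**(A1)** Every $f_i$ is $(L,H,\nu)$-majorized.

**(A2)** $\mathbb E_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma^2$ for all $\mathbf x$, where $\sigma\in(0,\infty]$. At least one of $n$ and $\sigma$ is finite.

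**(A3)** $f(\mathbf x_0)-\inf f\le\Delta$.

**Algorithm Description.** Each iteration minimizes an estimate of the averaged upper bound. The gradient estimate at time $t$ corrects the estimate at an earlier *anchor* time, obtained by deleting the lowest nonzero binary digit of $t$. Define
$$N\triangleq\min\Big\{n,\Big\lceil\frac{\sigma^2}{\epsilon^2}\Big\rceil\Big\},\qquad B\triangleq\Big(\frac{H}{L^\nu\epsilon^{1-\nu}}\Big)^{\frac2{1+\nu}},\qquad q\triangleq\frac{4\nu}{1+\nu},\qquad V(m)\triangleq m^2+Bm^q .$$
Up to constants, $N$ samples estimate a gradient from scratch, and $V(m)$ samples estimate its change over $m$ steps. Let $K\ge0$ be the least integer with $V(2^K)\ge N$, and set
$$S\triangleq\sum_{k<K}\sqrt{V(2^k)/2^k},\qquad b_k\triangleq\Big\lceil96S\sqrt{2^kV(2^k)}\Big\rceil,\qquad T\triangleq\lceil4L\Delta/\epsilon^2\rceil .\tag{3}$$

**Algorithm 1: MM via Nested Variance Reduction**

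1. **For** $t=0,1,\dots,T-1$:
   - If $2^K$ divides $t$, call $t$ a *root*. Set $\mathbf v_t:=\nabla f(\mathbf x_t)$ if $N=n$. Otherwise let $\mathbf v_t$ be the average of $\nabla f_i(\mathbf x_t)$ over $24N$ fresh i.i.d. indices.
   - If $t$ is not a root, let its *level* $k$ be the largest integer such that $2^k$ divides $t$. Put $s:=t-2^k$, draw a batch $\mathcal B_t$ of $b_k$ fresh i.i.d. indices, and set
   $$\mathbf v_t:=\mathbf v_s+\frac1{b_k}\sum_{i\in\mathcal B_t}\big(\nabla f_i(\mathbf x_t)-\nabla f_i(\mathbf x_s)\big).$$
   - Set $\mathbf x_{t+1}:=\mathbf x_t-\mathbf v_t/L$.
2. **Output** $\widehat{\mathbf x}$, drawn uniformly from $\mathbf x_0,\dots,\mathbf x_{T-1}$.

*Remark 2.* Only the pairs $(\mathbf x_s,\mathbf v_s)$ on the current chain of anchors are kept, which takes $O(d\log(2N))$ space. In (P2) to (P4), the latent variables at the anchor are recomputed instead of stored, as in [21].

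## 4 Convergence Analysis

**Additional assumption.**

**(A4)** $L\Delta\ge128\epsilon^2$.

Since (A1) and (A3) imply $\|\nabla f(\mathbf x_0)\|^2\le2L\Delta$, this excludes only problems whose initial point is already $16\epsilon$-stationary.

### 4.1 Key Lemmas and Main Results

**Definitions.** Let
$$\mathbf e_t\triangleq\mathbf v_t-\nabla f(\mathbf x_t),\qquad w_t\triangleq2L\big(f(\mathbf x_t)-f(\mathbf x_{t+1})\big)+2\|\mathbf e_t\|^2 .$$
The optimal number of calls per iteration will be of order
$$P\triangleq\sqrt N+\min\{B,N\}^{\theta}N^{1-\theta},\qquad\theta\triangleq1/\max\{1,q\}.$$

**Lemma 1 (Variance from the gap).** *Assume (A1) with $H<\infty$. For all $\mathbf x,\mathbf y$ and $m\ge1$,*
$$\mathbb E_i\big\|\nabla f_i(\mathbf y)-\nabla f_i(\mathbf x)-\nabla f(\mathbf y)+\nabla f(\mathbf x)\big\|^2\le8V(m)\Big(\epsilon^2+\frac{L\,D(\mathbf y,\mathbf x)}{m^2}\Big).$$

**Lemma 2 (Gap from the descent).** *In Algorithm 1, $w_t\ge\|\nabla f(\mathbf x_t)\|^2+\|\mathbf e_t\|^2$. For all $s<t$,*
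$$L\,D(\mathbf x_t,\mathbf x_s)\le3(t-s)\sum_{\tau=s}^{t-1}w_\tau .$$

**Lemma 3 (Hard instances).** *There is an absolute constant $C_0\ge9$ with the following property. Let $M,J\ge1$ be integers with $M\le n$, and let $\kappa\in[1,\sqrt M]$. There is a family of instances $F=\mathbb E_iF_i$ with continuously differentiable components, in dimension polynomial in $MJ$, such that:*

*(i) With $r=\|\mathbf y-\mathbf x\|$, we have $|\mathcal RF(\mathbf y,\mathbf x)|\le C_0\kappa r^2$ and*
$$-C_0\kappa r^2-C_0\min\{Mr^2/\kappa,\sqrt M\,r\}\le\mathcal RF_i(\mathbf y,\mathbf x)\le C_0\kappa r^2 .$$

*(ii) $F(\mathbf 0)-\inf F\le C_0J$ and $\|\nabla F_i-\nabla F\|^2\le C_0M$. If $M=1$, all components coincide.*

*(iii) For any randomized algorithm making fewer than $MJ/2$ calls, some member of the family has $\|\nabla F(\widehat{\mathbf x})\|>1/8$ with probability at least $3/4$.*

**Theorem 1 (Upper bound).** *Under (A1) to (A4), Algorithm 1 satisfies $\mathbb E\|\nabla f(\widehat{\mathbf x})\|^2\le\epsilon^2$. Its number of oracle calls is at most*
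$$C\Big(N+\Lambda P\,\frac{L\Delta}{\epsilon^2}\Big),\qquad\Lambda\triangleq\min\big\{\log(2N),\,|3\nu-1|^{-1}\big\}^2 .$$

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix any parameters with $N<\infty$ that satisfy (A4). For every randomized algorithm making fewer than*
$$c_0\Big(N+P\,\frac{L\Delta}{\epsilon^2}\Big)$$
*calls, some instance satisfying (A1) to (A3) has $\|\nabla f(\widehat{\mathbf x})\|>2\epsilon$ with probability at least $3/4$. In this instance, $f$ is $L$-smooth and $\|\nabla f_i-\nabla f\|\le\sigma$ for every $i$.*

**Corollary 1 (Optimal complexities).** *The number of calls needed to guarantee $\mathbb E\|\nabla f(\widehat{\mathbf x})\|\le\epsilon$ under (A1) to (A4) is as follows.*

*(a) Let $n=\infty$, fix $L,H,\sigma,\Delta\in(0,\infty)$, and let $\epsilon\to0$. The complexity is $\Theta(\epsilon^{-\max\{3,\,4/(1+\nu)\}})$ for $\nu\ne1/3$. For $\nu=1/3$, it lies between $\Omega(\epsilon^{-3})$ and $O(\epsilon^{-3}\log^2(1/\epsilon))$.*

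*(b) For $\nu=1$, it is $\Theta\big(N+\min\{NL,\sqrt{NL(L+H)}\}\,\Delta/\epsilon^2\big)$.*

*(c) For $H=\infty$, it is $\Theta(NL\Delta/\epsilon^2)$. Hence plain full-batch or mini-batch MM is optimal.*

*Remark 3.* Because the hard objective is $L$-smooth, Theorem 2 also applies to finding a point within distance $\epsilon/L$ of an $\epsilon$-stationary one. It is a worst-case statement about class (2) in high dimension. It does not restrict methods that exploit the explicit form of a model such as (P2). We do not treat constraints, and we leave open whether the logarithms at $\nu=1/3$ are necessary.

### 4.2 Proof Sketches

Complete proofs are given in Sections S-1 to S-6.

**Proof Sketch of Lemmas 1 and 2.** The gap $D_i$ is the Bregman divergence of a convex function, so it controls the change of that function's gradient. The averaged gap over a window involves the decrease of $f$, the initial gradient and the displacement. Each is bounded through the $w_\tau$.

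**Proof Sketch of Lemma 3.** The variable has $J$ blocks, each with a hidden target in $\mathbb R^M$. Once a block reaches its target, component $i$ pushes only the $i$-th coordinate of the next block. An algorithm must therefore query half of the components to advance by one block. The push is switched on inside a convex function that is subtracted from the loss, so its large curvature is negative.

**Proof Sketch of Theorems 1 and 2.** Windows of length $m$ cost about $V(m)/m=m+Bm^{q-1}$ calls per iteration. The second term is largest on the shortest windows if $q<1$ and on the longest if $q>1$. The transition $q=1$ is $\nu=1/3$. Lemma 3 with $\kappa\approx m$ and $M\approx\min\{V(m),N\}$ shows that the dominant cost cannot be avoided.

**Proof of Corollary 1.** In (a), $N\asymp\epsilon^{-2}$ and $B\asymp\epsilon^{q-2}$. Hence $P\asymp\epsilon^{q-2}$ if $q\le1$, and $P\asymp\epsilon^{-1}$ if $q\ge1$. It remains to note that $4-q=4/(1+\nu)$. In (b), $B=H/L$ and $\theta=1/2$. In (c), $\nu$ is irrelevant, so we may take $\nu=0$. Then $K=0$ and $P\asymp N$. ∎

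## References

[1] R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

[2] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

[3] A. Nitanda and T. Suzuki. Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*, 2017.

[4] Y. Xu, Q. Qi, Q. Lin, R. Jin and T. Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*, 2019.

[5] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[6] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

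[7] Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[8] B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019.

[9] G. Fort, E. Moulines and H.-T. Wai. A stochastic path-integrated differential estimator expectation maximization algorithm. *NeurIPS*, 2020.

[10] H. A. Le Thi, H. P. H. Luu, H. M. Le and T. Pham Dinh. Stochastic DCA with variance reduction and applications in machine learning. *JMLR*, 2022.

[11] A. D. Nguyen, A. Yurtsever, S. Sra and K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. Preprint, 2025.

[12] Z. Allen-Zhu. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. *ICML*, 2017.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

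[14] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[15] Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. Preprint, 2026.

[16] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[17] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[18] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[19] Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.

[20] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[21] R. Zhao, W. B. Haskell and J. Feng. A unified framework for stochastic matrix factorization via variance reduction. arXiv:1705.06884, 2017.

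---

# Supplemental Material

## S-1 Proof of Theorem 1

**Accuracy.** Let $\mathcal E\triangleq\sum_{t<T}\mathbb E\|\mathbf e_t\|^2$. This quantity is finite. For $K=0$ this is immediate. For $K\ge1$ we have $H<\infty$, so gradient differences grow at most linearly by Remark 1, and all second moments are finite by induction.

Put $\boldsymbol\zeta_t\triangleq\mathbf e_t$ at a root, and $\boldsymbol\zeta_t\triangleq\mathbf e_t-\mathbf e_{t-2^k}$ at a time of level $k<K$. Given the past, $\boldsymbol\zeta_t$ has mean zero, so these vectors are orthogonal in expectation. At a root, $\mathbb E\|\boldsymbol\zeta_t\|^2\le\epsilon^2/24$.

Following the anchors from $t$ back to a root expresses $\mathbf e_t$ as a sum of vectors $\boldsymbol\zeta_\tau$. A time $\tau$ of level $k$ occurs in this sum exactly when $\tau\le t<\tau+2^k$. Therefore
$$\mathcal E\le\frac{T\epsilon^2}{24}+\sum_{k<K}\ \sum_{t<T\text{ of level }k}2^k\,\mathbb E\|\boldsymbol\zeta_t\|^2 .\tag{S-1}$$
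For $t$ of level $k$, Lemma 1 with $m=2^k$ and Lemma 2 give
$$2^k\,\mathbb E\|\boldsymbol\zeta_t\|^2\le\frac{8V(2^k)}{b_k}\Big(2^k\epsilon^2+3\sum_{\tau=t-2^k}^{t-1}\mathbb Ew_\tau\Big).$$
For fixed $k$, these windows are disjoint subsets of $\{0,\dots,T-1\}$. Moreover $w_\tau\ge0$, and telescoping gives
$$\sum_{\tau<T}\mathbb Ew_\tau\le2L\Delta+2\mathcal E .\tag{S-2}$$
By (3), $\sum_{k<K}V(2^k)/b_k\le1/96$. Substituting into (S-1),
$$\mathcal E\le\frac{T\epsilon^2}{24}+\frac1{12}\big(T\epsilon^2+6L\Delta+6\mathcal E\big),$$
so $\mathcal E\le T\epsilon^2/4+L\Delta$. The first claim of Lemma 2 and (S-2) now yield
$$\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le2L\Delta+\mathcal E\le3L\Delta+T\epsilon^2/4\le T\epsilon^2 .$$

**Cost.** There are at most $1+T/2^K$ roots and at most $T/2^k$ times of level $k$. Since $\sum_kb_k/2^k\le96S^2+2$, the number of calls is at most
$$24N+T\big(24N/2^K+192S^2+4\big).$$
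It suffices to show that $N/2^K\le2P$ and $S^2\le C\Lambda P$. If $K=0$, then $S=0$. If $B\ge N$, then $K=0$ and $N\le P$. So assume $B<N$.

Let $m=2^K$. Since $V(m)\ge N$, either $m^2\ge N/2$ or $Bm^{1/\theta}\ge Bm^q\ge N/2$. In the first case $N/m\le\sqrt{2N}$. In the second, $N/m\le2B^\theta N^{1-\theta}$. This proves the first bound.

For the second bound, let $K\ge1$. For $k<K$ we have $4^k<N$ and $B2^{kq}<N$. Also
$$S\le\sum_{k<K}2^{k/2}+\sum_{k<K}\big(B\,2^{k(q-1)}\big)^{1/2}.$$
The first sum is at most $CN^{1/4}$. Every term of the second is at most $(B^\theta N^{1-\theta})^{1/2}$. This is clear if $q\le1$, and follows from $B2^{kq}<N$ if $q>1$. The second sum is geometric with ratio $2^{(q-1)/2}$, so it is at most its largest term times
$$\min\Big\{K,\ \frac1{1-2^{-|q-1|/2}}\Big\}\le C\sqrt\Lambda .$$
Here we used $4^{K-1}<N$ and $|q-1|\ge|3\nu-1|/2$. Hence $S^2\le C\Lambda P$. ∎

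## S-2 Proof of Theorem 2

Take $\mathbf x_0=\mathbf 0$, and set
$$c\triangleq(32C_0)^{-2},\qquad N'\triangleq\max\big\{1,\lfloor\min\{n,c\sigma^2/\epsilon^2\}\rfloor\big\}.$$
Then $cN/4\le N'\le n$. Given an instance $(F_i)$ and $\lambda>0$, we rescale it as
$$f_i(\mathbf x)\triangleq\frac{(16\epsilon)^2}{\lambda}\,F_i\Big(\frac{\lambda\mathbf x}{16\epsilon}\Big).$$
Gradients are multiplied by $16\epsilon$, so the threshold $1/8$ becomes $2\epsilon$. If $M\le N'$, the noise bound in Lemma 3(ii) becomes $\|\nabla f_i-\nabla f\|\le\sigma$. For $M=1$ the noise is zero.

**From $M$ types to $n$ components.** Both constructions consist of a common function minus one of $M$ type-dependent terms. For $n=\infty$, the type is uniform on $[M]$. For finite $n$, give each type to $\lfloor n/M\rfloor$ components and multiply its term by
$$\omega\triangleq\frac{n}{M\lfloor n/M\rfloor}\in[1,2].$$
The remaining components consist of the common function alone. This leaves the average unchanged. For $n=\infty$ we put $\omega=1$.

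**Step 1: $N'/2$ calls are necessary.** Let $M=N'$ and $d=M+256M^2$. Let $\mathbf U\in\mathbb R^{d\times M}$ have uniformly random orthonormal columns, and put $\mathbf u\triangleq\mathbf 1/\sqrt M$. A component of type $i$ is
$$F_i(\mathbf x)=\tfrac12\|\mathbf x\|^2-\omega\sqrt M\langle\mathbf U_i,\mathbf x\rangle .$$
Then $\nabla F(\mathbf x)=\mathbf x-\mathbf U\mathbf u$, the initial suboptimality is $1/2$, and $\|\nabla F_i-\nabla F\|^2\le9M$. With $\lambda=L$, (A4) ensures that the rescaled instance satisfies (A1) to (A3).

Each call exposes at most one column. After fewer than $M/2$ calls, more than $M/2$ columns are unexposed. If $\|\widehat{\mathbf x}\|>2$, then $\|\nabla F(\widehat{\mathbf x})\|>1$. Otherwise, by Lemma S-3, with probability at least $3/4$ every unexposed column has $|\langle\mathbf U_i,\widehat{\mathbf x}\rangle|\le1/(4\sqrt M)$. In that case
$$\|\nabla F(\widehat{\mathbf x})\|^2\ge\|\mathbf U^T\widehat{\mathbf x}-\mathbf u\|^2>9/32 .$$
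Averaging gives a fixed $\mathbf U$ on which the algorithm fails with probability at least $3/4$.

**Step 2: the chain.** Call $(M,\kappa)$ *admissible* if $M\in[N']$, $1\le\kappa\le\sqrt M$, and either $\kappa=\sqrt M$ or $M\le cB\kappa^q$. Put $X\triangleq cL\Delta/(\kappa\epsilon^2)$. We show that $MX/4$ calls are necessary. If $X<1$, this follows from Step 1.

If $X\ge1$, apply Lemma 3 with $J=\lfloor X\rfloor$ and rescale with $\lambda=L/(4C_0\kappa)$. The initial suboptimality is at most $1024C_0^2\kappa\epsilon^2J/L\le\Delta$. We have $|\mathcal Rf|\le Lr^2/4$, so $f$ is $L$-smooth. For the components,
$$-\frac L4r^2-\min\Big\{\frac{MLr^2}{4\kappa^2},\ 16C_0\sqrt M\,\epsilon r\Big\}\le\mathcal Rf_i\le\frac L4r^2 .$$
If $\kappa=\sqrt M$, the minimum is at most $Lr^2/4$. If $M\le cB\kappa^q$, the inequality $\min\{a,b\}\le a^\nu b^{1-\nu}$ bounds it by
$$16C_0L^\nu\epsilon^{1-\nu}\big(M\kappa^{-q}\big)^{\frac{1+\nu}2}r^{1+\nu}\le16C_0\sqrt c\,Hr^{1+\nu}\le Hr^{1+\nu}.$$
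Since $D_i=Lr^2/2-\mathcal Rf_i$, condition (2) holds in both cases. By Lemma 3(iii), $MJ/2\ge MX/4$ calls are necessary.

**Step 3: choice of the pair.** It remains to find an admissible pair with $M/\kappa=\Omega(P)$. The pair $(N',\sqrt{N'})$ gives $\Omega(\sqrt N)$. For the second term of $P$, there are three cases.

- If $cB\ge N'$, take $(N',1)$, which gives $\Omega(N)$.
- If $cB<N'$ and $q\le1$, the term is at most $B$. If $cB\ge1$, take $(\lfloor cB\rfloor,1)$. Otherwise the term is $O(1)$ and is already covered.
- If $cB<N'$ and $q>1$, take $M=N'$ and $\kappa=\min\{\sqrt{N'},(N'/(cB))^{\theta}\}$. Then $M/\kappa\ge(cB)^\theta(N')^{1-\theta}$.

Taking the largest of the bounds from Steps 1 and 2 proves the theorem. ∎

## S-3 Proof of Lemma 1

Let $\boldsymbol\delta_i\triangleq L(\mathbf y-\mathbf x)-\nabla f_i(\mathbf y)+\nabla f_i(\mathbf x)$. The variance in the lemma equals the variance of $\boldsymbol\delta_i$, which is at most $\mathbb E_i\|\boldsymbol\delta_i\|^2$. For every $\mathbf z$, expanding the definitions gives
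$$0\le D_i(\mathbf y+\mathbf z,\mathbf x)=D_i(\mathbf y+\mathbf z,\mathbf y)+D_i(\mathbf y,\mathbf x)+\langle\boldsymbol\delta_i,\mathbf z\rangle .$$
Choose $\mathbf z$ of length $r$ opposite to $\boldsymbol\delta_i$. By (2),
$$r\|\boldsymbol\delta_i\|\le D_i(\mathbf y,\mathbf x)+Lr^2+Hr^{1+\nu}\qquad\text{for all }r\ge0.\tag{S-3}$$
For any $\rho>0$ we have $r^\nu\le\rho^\nu+\rho^{\nu-1}r$. Substituting this and optimizing over $r$ gives
$$\big(\|\boldsymbol\delta_i\|-H\rho^\nu\big)_+^2\le4(L+H\rho^{\nu-1})D_i(\mathbf y,\mathbf x),$$
and therefore
$$\|\boldsymbol\delta_i\|^2\le2H^2\rho^{2\nu}+8(L+H\rho^{\nu-1})D_i(\mathbf y,\mathbf x).$$
If $H>0$, choose $\rho$ so that $H\rho^{1+\nu}=m^2\epsilon^2/L$. Then $H^2\rho^{2\nu}=\epsilon^2Bm^q$ and $H\rho^{\nu-1}=LBm^{q-2}$. If $H=0$, these two identities hold for any $\rho$. Thus
$$\|\boldsymbol\delta_i\|^2\le2\epsilon^2Bm^q+8V(m)\,L\,D_i(\mathbf y,\mathbf x)/m^2 .$$
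Averaging over $i$ completes the proof. ∎

## S-4 Proof of Lemma 2

The inequality $D(\mathbf x_{t+1},\mathbf x_t)\ge0$ reads
$$2L\big(f(\mathbf x_t)-f(\mathbf x_{t+1})\big)\ge2\langle\nabla f(\mathbf x_t),\mathbf v_t\rangle-\|\mathbf v_t\|^2=\|\nabla f(\mathbf x_t)\|^2-\|\mathbf e_t\|^2 .$$
This proves the first claim, and hence $\|\mathbf v_t\|^2\le2w_t$.

Let $W\triangleq\sum_{\tau=s}^{t-1}w_\tau$. Then $L(f(\mathbf x_s)-f(\mathbf x_t))\le W/2$ and $\|\nabla f(\mathbf x_s)\|^2\le W$. By Cauchy–Schwarz, $L^2\|\mathbf x_t-\mathbf x_s\|^2\le2(t-s)W$. Young's inequality now gives
$$L\,D(\mathbf x_t,\mathbf x_s)\le L\big(f(\mathbf x_s)-f(\mathbf x_t)\big)+\tfrac12\|\nabla f(\mathbf x_s)\|^2+L^2\|\mathbf x_t-\mathbf x_s\|^2\le3(t-s)W.\qquad∎$$

## S-5 Proof of Lemma 3

**Construction.** Fix a nonincreasing $C^2$ function $\alpha$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac18,\infty)$. Put
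$$\beta(s)\triangleq(\tfrac14-s)_+^3,\qquad\gamma(s)\triangleq(3-s)_+^3,\qquad K_0\triangleq\tfrac{32}3\big(4+60\|\alpha'\|_\infty\big).$$
Let $\mathbf z=(\mathbf z_1,\dots,\mathbf z_J)$ with $\mathbf z_j\in\mathbb R^M$, and let $\mathbf u\triangleq\mathbf 1/\sqrt M$ be the target of each block. Define $s_j\triangleq\|\mathbf z_j-\mathbf u\|^2$ and the *gates* $g_j\triangleq\alpha(s_j)$, with $g_0\triangleq1$. The part shared by all components is
$$A(\mathbf z)\triangleq K_0\sum_{j=1}^J\beta(s_j)+K_0\sum_{j=1}^{J-1}g_{j+1}\,\gamma(s_j).$$
The first sum attracts a block that is close to its target. The second attracts a block whose successor has an open gate.

Define $\mathbf a(\mathbf z),\mathbf t_i(\mathbf z)\in\mathbb R^J$ by
$$a_j\triangleq6(g_{j-1}-g_j)-3,\qquad(\mathbf t_i)_j\triangleq\sqrt M\,z_{j,i}.$$
Note that $\frac1M\sum_i\|\mathbf t_i(\mathbf z)\|^2=\|\mathbf z\|^2$. Let $\Pi$ be the Euclidean projection onto $\mathcal P\triangleq\{\mathbf p\in\mathbb R_+^J:\sum_jp_j\le1\}$, and put
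$$\Phi(\mathbf v)\triangleq\max_{\mathbf p\in\mathcal P}\big\{\langle\mathbf p,\mathbf v\rangle-\tfrac12\|\mathbf p\|^2\big\},\qquad Q_i\triangleq\kappa\big[\Phi(\mathbf a+\mathbf t_i/\kappa)-\Phi(\mathbf a)\big].$$
By Lemma S-1, $\nabla\Phi=\Pi$. Write $\mathbf p_i\triangleq\Pi(\mathbf a+\mathbf t_i/\kappa)$ and $\mathbf p_0\triangleq\Pi(\mathbf a)$. The unrotated objective is
$$\varphi(\mathbf z)\triangleq\tfrac12\|\mathbf z\|^2-A(\mathbf z)-\frac1M\sum_{i=1}^MQ_i(\mathbf z).$$

Finally, let $\mathbf U\in\mathbb R^{d\times MJ}$ have orthonormal columns $\mathbf U_{j,i}$, and let $\chi(\mathbf x)\triangleq\alpha(\|\mathbf x\|^2/(16R^2))$. The numbers $R$ and $d$ are fixed below. With types assigned as in Section S-2, a component of type $i$ is
$$F_i(\mathbf x)\triangleq\tfrac12\|\mathbf x\|^2-\chi(\mathbf x)\,(A+\omega Q_i)(\mathbf U^T\mathbf x).$$
Components without a type omit $Q_i$. The family is indexed by $\mathbf U$.

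**Step 1: claims (i) and (ii).** As functions of $\mathbf z_j$, each of $\alpha(s_j)$, $\beta(s_j)$ and $\gamma(s_j)$ is $C^2$ and vanishes for $s_j\ge3$. Their values, gradients and Hessians are therefore bounded by $C$. The Hessian of $A$ is block tridiagonal, so
$$0\le A\le CJ,\qquad\|\nabla A\|\le C\sqrt J,\qquad\|\nabla^2A\|_{\rm op}\le C .$$
Likewise, the Jacobian of $\mathbf a$ and the Hessian of each $a_j$ have operator norm at most $C$. Since $\|\nabla\Phi\|\le1$ and $\kappa\le\sqrt M$,
$$|Q_i|\le\|\mathbf t_i\|,\qquad\|\nabla Q_i\|\le\sqrt M+C\kappa\le C\sqrt M .\tag{S-4}$$

Let $\mathbf b_i\triangleq\mathbf a+\mathbf t_i/\kappa$ and $r=\|\mathbf z'-\mathbf z\|$. Because $\mathbf t_i$ is linear,
$$\mathcal R(\Phi\circ\mathbf b_i)(\mathbf z',\mathbf z)=\mathcal R\Phi\big(\mathbf b_i(\mathbf z'),\mathbf b_i(\mathbf z)\big)+\sum_jp_{i,j}(\mathbf z)\,\mathcal Ra_j(\mathbf z',\mathbf z).$$
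The first term lies between $0$ and $Cr^2+\|\mathbf t_i(\mathbf z'-\mathbf z)\|^2/\kappa^2$. The second has absolute value at most $Cr^2$, since $\mathbf p_i\in\mathcal P$. The same argument gives $|\mathcal R(\Phi\circ\mathbf a)|\le Cr^2$. Hence
$$-C\kappa r^2\le\mathcal RQ_i\le C\kappa r^2+\|\mathbf t_i(\mathbf z'-\mathbf z)\|^2/\kappa .\tag{S-5}$$
The last term is at most $Mr^2/\kappa$, and its average over $i$ is $r^2/\kappa\le\kappa r^2$. By (S-4), we also have $|\mathcal RQ_i|\le C\sqrt M\,r$.

The function $G_i(\mathbf x)\triangleq(A+\omega Q_i)(\mathbf U^T\mathbf x)$ vanishes at $\mathbf 0$ and is $C(\sqrt J+\sqrt M)$-Lipschitz. Let $R\ge1$ be a large enough absolute multiple of $\sqrt J+\sqrt M$. Lemma S-2 then gives
$$\big|\mathcal R(\chi G_i)(\mathbf y,\mathbf x)-\chi(\mathbf x)\mathcal RG_i(\mathbf y,\mathbf x)\big|\le\|\mathbf y-\mathbf x\|^2,\qquad\|\nabla(\chi G_i)\|\le R/2 .\tag{S-6}$$
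The same holds when $Q_i$ is omitted. Since $0\le\chi\le1$ and $\mathbf U^T$ is a contraction, claim (i) follows.

The components differ only through the terms $\omega\chi(\mathbf x)Q_i(\mathbf U^T\mathbf x)$. By (S-4) and Lemma S-2, these have gradients of norm at most $C\sqrt M$. Moreover $F(\mathbf 0)=0$ and
$$F(\mathbf x)\ge\tfrac12\|\mathbf x\|^2-CJ-\|\mathbf x\|\ge-CJ-\tfrac12 .$$
This proves claim (ii).

**Step 2: if $\|\nabla\varphi(\mathbf z)\|\le1/8$, then $g_J=1$.** Define
$$\boldsymbol\pi_j\triangleq\frac{(p_{1,j},\dots,p_{M,j})}{\sqrt M},\qquad\boldsymbol\xi\triangleq\frac\kappa M\sum_{i=1}^M(\mathbf p_i-\mathbf p_0).$$
Differentiating $\varphi$ with respect to block $j$ gives
$$(1+\mu_j)(\mathbf z_j-\mathbf u)=\boldsymbol\pi_j-\mathbf u+\nabla_j\varphi,\tag{S-7}$$
where
$$\mu_j\triangleq2K_0\big(|\beta'(s_j)|+g_{j+1}|\gamma'(s_j)|+|\alpha'(s_j)|\gamma(s_{j-1})\big)+12|\alpha'(s_j)|(\xi_{j+1}-\xi_j).$$
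Here $g_{J+1}$, $\xi_{J+1}$ and $\gamma(s_0)$ are read as zero. The entries of $\boldsymbol\pi_j$ lie in $[0,M^{-1/2}]$, so $\|\boldsymbol\pi_j-\mathbf u\|\le1$. Thus
$$|1+\mu_j|\sqrt{s_j}\le9/8 .\tag{S-8}$$

Let $\mathcal T\triangleq\{j:\frac1{16}<s_j<\frac18\}$. For $j\notin\mathcal T$ we have $\alpha'(s_j)=0$, so $\mu_j\ge0$. By (S-7),
$$\sqrt M\,z_{j,i}=\frac{\mu_j+p_{i,j}}{1+\mu_j}+\frac{\sqrt M\,(\nabla_j\varphi)_i}{1+\mu_j}\qquad(j\notin\mathcal T).$$
For $j\in\mathcal T$, write $\sqrt M\,z_{j,i}=1+\sqrt M(\mathbf z_j-\mathbf u)_i$ instead. Together these give a decomposition
$$\mathbf t_i=\mathbf t_i'+\mathbf t_i'',\qquad\mathbf t_i'\in[0,1]^J,\qquad\frac1M\sum_i\|\mathbf t_i''\|^2\le\frac1{64}+\frac{|\mathcal T|}8 .\tag{S-9}$$

*No gate is partly open.* Suppose $\mathcal T\ne\emptyset$. Split $\boldsymbol\xi=\boldsymbol\xi'+\boldsymbol\xi''$, where
$$\boldsymbol\xi'\triangleq\frac\kappa M\sum_i\big[\Pi(\mathbf a+\mathbf t_i'/\kappa)-\Pi(\mathbf a)\big].$$
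The two Lipschitz bounds of Lemma S-1, together with (S-9), give $\|\boldsymbol\xi'\|_\infty\le2$ and $\|\boldsymbol\xi''\|^2\le|\mathcal T|/4$. Hence
$$\sum_{j\in\mathcal T}(\xi''_{j+1}-\xi''_j)^2\le4\|\boldsymbol\xi''\|^2\le|\mathcal T|,$$
and some $j\in\mathcal T$ has $|\xi_{j+1}-\xi_j|\le5$. For this $j$ we have $|\beta'(s_j)|\ge3/64$, so $\mu_j\ge3K_0/32-60\|\alpha'\|_\infty=4$. Since $\sqrt{s_j}>1/4$, this contradicts (S-8). Therefore $\mathcal T=\emptyset$, every $g_j$ is $0$ or $1$, and every $\mu_j$ is nonnegative.

*The open gates form an initial segment.* By (S-8), $s_j\le2$, so $|\gamma'(s_j)|\ge3$. If $j<J$ and $g_{j+1}=1$, then $\mu_j\ge6K_0\ge4$. Now (S-8) gives $\sqrt{s_j}<1/4$, so $g_j=1$.

*No gate is closed.* Otherwise let $j$ be the first closed gate. Then $a_j=3$, and $a_l=-3$ for all $l\ne j$. If $\|\mathbf t_i''\|\le1$, all entries of $\mathbf t_i/\kappa$ lie in $[-1,2]$. The $j$-th entry of $\mathbf a+\mathbf t_i/\kappa$ is then at least $2$ and the others are negative, so $p_{i,j}=1$.

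By (S-9) and Markov's inequality, this holds for all but a fraction $1/64$ of the indices $i$. Hence $\|\boldsymbol\pi_j-\mathbf u\|\le1/8$. By (S-7), $\sqrt{s_j}\le1/4$, so $g_j=1$, a contradiction.

**Step 3: claim (iii).** Fix the algorithm's random seed, including any sampled indices, and draw $\mathbf U$ uniformly. We first run the algorithm against a *truncated oracle*.

Its state is a pair $(j,\mathcal I)$, initially $(1,\emptyset)$. The exposed columns are those of blocks $1,\dots,j-1$, together with $\mathbf U_{j,i}$ for $i\in\mathcal I$. On a call to a component of type $i$, the oracle does the following.

1. It adds $i$ to $\mathcal I$. A component without a type adds nothing.
2. It returns the value and gradient of a modified $F_i$. In this function, $g_l$ and $\beta(s_l)$ are replaced by $0$ for $l\ge j$, and $(\mathbf t_i)_l$ is replaced by $0$ for $l>j$.
3. If $|\mathcal I|\ge M/2$, it exposes the rest of block $j$ and moves to $(j+1,\emptyset)$.

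The answers depend only on exposed columns. Each block takes at least $M/2$ calls, so $j\le J$ throughout the run.

Call a query or output $\mathbf x$ *blind* if $\|\mathbf x\|>2R$, or if $|\langle\mathbf U_{l,i},\mathbf x\rangle|\le1/(4\sqrt M)$ for every column that is unexposed when $\mathbf x$ is chosen. There are at most $MJ$ points and $MJ$ columns. By Lemma S-3, all points are blind except with probability
$$\frac{64M^3J^2R^2}{d-MJ}.$$
This is at most $1/4$ for $d=MJ+\lceil256M^3J^2R^2\rceil$.

At a blind query, the truncated and true answers agree. If $\|\mathbf x\|>2R$, this holds because $\chi$ vanishes near $\mathbf x$. Otherwise, let $\mathbf z=\mathbf U^T\mathbf x$. Every block $l\ge j$ has more than $M/2$ unexposed coordinates, so
$$s_l>\frac M2\cdot\frac9{16M}>\frac14 .\tag{S-10}$$
Thus $g_l=\beta(s_l)=0$ near $\mathbf x$. For $l>j$, the $l$-th entry of $\mathbf a+\mathbf t_i/\kappa$ is negative near $\mathbf x$, both before and after truncation. By Lemma S-1, it does not affect $\Phi$.

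By induction, the true and truncated runs coincide when all points are blind. Consider the output on this event. If $\|\widehat{\mathbf x}\|\ge R$, then (S-6) gives $\|\nabla F(\widehat{\mathbf x})\|\ge R/2>1/8$. If $\|\widehat{\mathbf x}\|<R$, then $\chi=1$ near $\widehat{\mathbf x}$, and $g_J=0$ by (S-10). Step 2 gives
$$\|\nabla F(\widehat{\mathbf x})\|\ge\|\mathbf U^T\nabla F(\widehat{\mathbf x})\|=\|\nabla\varphi(\mathbf U^T\widehat{\mathbf x})\|>1/8 .$$
The event has probability at least $3/4$ for every seed. Hence some fixed $\mathbf U$ achieves this probability over the seed. ∎

## S-6 Technical Lemmas

**Lemma S-1.** *The function $\Phi$ is convex, $\nabla\Phi=\Pi$, and $0\le\mathcal R\Phi(\mathbf v',\mathbf v)\le\frac12\|\mathbf v'-\mathbf v\|^2$. Moreover $\Phi(\mathbf v)=\Phi(\mathbf v_+)$. The map $\Pi$ is $1$-Lipschitz in $\ell_2$ and $2$-Lipschitz in $\ell_\infty$.*

*Proof.* The function $\Phi$ is a maximum of affine functions, and the unique maximizer is $\Pi(\mathbf v)$. Hence $\nabla\Phi=\Pi$. Euclidean projections are nonexpansive, which gives the remainder bound. The optimality conditions give $\Pi(\mathbf v)_j=(v_j-\vartheta(\mathbf v))_+$, where
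$$\vartheta(\mathbf v)\triangleq\min\Big\{\vartheta\ge0:\sum_j(v_j-\vartheta)_+\le1\Big\}.$$
Negative entries therefore play no role. The definition also gives $|\vartheta(\mathbf v)-\vartheta(\mathbf v')|\le\|\mathbf v-\mathbf v'\|_\infty$, and the $\ell_\infty$ bound follows. ∎

**Lemma S-2.** *Let $G$ be continuously differentiable and $\Gamma$-Lipschitz, with $G(\mathbf 0)=0$. Then $\|\nabla(\chi G)\|\le C\Gamma$ and*
$$\big|\mathcal R(\chi G)(\mathbf y,\mathbf x)-\chi(\mathbf x)\mathcal RG(\mathbf y,\mathbf x)\big|\le\frac{C\Gamma}R\|\mathbf y-\mathbf x\|^2 .$$

*Proof.* The function $\chi$ vanishes outside the ball of radius $\sqrt2R$. It satisfies $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|_{\rm op}\le C/R^2$. Since $|G(\mathbf x)|\le\Gamma\|\mathbf x\|$, the gradient bound follows.

The difference of the remainders equals
$$\big(\chi(\mathbf y)-\chi(\mathbf x)\big)\big(G(\mathbf y)-G(\mathbf x)\big)+G(\mathbf x)\,\mathcal R\chi(\mathbf y,\mathbf x).$$
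For $\|\mathbf x\|\le2R$, both terms obey the stated bound. For $\|\mathbf x\|>2R$, the expression equals $\chi(\mathbf y)G(\mathbf y)$. This is at most $\sqrt2\,\Gamma R$ in absolute value, and it vanishes unless $\|\mathbf y-\mathbf x\|\ge R/2$. ∎

**Lemma S-3.** *Let $\mathbf U$ have $m<d$ uniformly random orthonormal columns in $\mathbb R^d$. Suppose that columns are exposed one at a time, with each choice determined by the columns exposed so far. Let $\mathbf x$ be determined by the exposed columns. Conditionally on them, every unexposed column $\mathbf U_l$ satisfies*
$$\Pr\big[|\langle\mathbf U_l,\mathbf x\rangle|>\delta\big]\le\frac{\|\mathbf x\|^2}{\delta^2(d-m)}.$$

*Proof.* By rotation invariance and induction on the exposures, the unexposed columns form a uniformly random orthonormal system in the orthogonal complement of the exposed ones. This complement has dimension at least $d-m$. Hence the conditional mean of $\langle\mathbf U_l,\mathbf x\rangle^2$ is at most $\|\mathbf x\|^2/(d-m)$, and Markov's inequality applies. ∎
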